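# Two-step estimation for mixture cure models with many covariates: the sharp dimension exponent for root-n inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture cure model, the cure probability is usually given a parametric form. Musta, Patilea and Van Keilegom estimate its coefficients in two steps, by smoothing along one estimated index. Their limit theorem is for a fixed number of covariates and starts from an estimator that is already root-n normal. We let censoring depend on the covariates through the same index, with Hölder smoothness $\alpha>1$, and leave the survival of the uncured unrestricted. We construct an iterated two-step estimator that needs no outside starting value. It gives uniformly valid root-n Wald inference with $p\le n^a$ covariates, for every $a<\alpha/(\alpha+1)$. In the logistic model this exponent cannot be improved: beyond it, the minimax rate is $(p/n)^{(\alpha+1)/2}$, up to arbitrarily small powers of $n$.

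**Keywords:** cure model, presmoothing, single index, growing dimension, minimax rate.

## 1. Introduction

In many survival studies, some subjects will never experience the event of interest. Follow-up is finite, so these cured subjects are censored and cannot be told apart from censored susceptible ones. Mixture cure models describe such data through the probability of being susceptible (the incidence) and the survival of the susceptibles (the latency); see [1] for a review.

The usual choice is a logistic incidence with a Cox latency, fitted by maximum likelihood [20, 24, 16]. A wrong latency model then biases the incidence estimates. Kernel methods avoid a latency model but smooth over all covariates [19, 17]. Inverse probability weighting avoids it too, given a censoring estimator with an i.i.d. representation [5]; single-index models for censoring were studied in [15]. All these results keep the number $p$ of covariates fixed.

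Musta, Patilea and Van Keilegom [18] proposed to smooth only along a preliminary estimate of the incidence index, and to project the result on the parametric model. One bandwidth then suffices for any $p$. Their main result, Theorem 2, gives root-n normality. It requires $p$ to be fixed and the preliminary estimator to be root-n asymptotically linear, which they verify under a correct Cox latency. It therefore leaves open whether a second step can improve the order of the error, and how many covariates it can handle.

We answer both questions. Suppose that censoring depends on the covariates through the incidence index, with Hölder smoothness $\alpha$. With no latency model and no preliminary estimator supplied, we show that the minimax rate for a linear contrast of the logistic coefficients is
$$
n^{-1/2}+(p/n)^{(\alpha+1)/2},
$$
up to arbitrarily small powers of $n$ in the second term. Root-n inference is thus possible for $p\le n^a$ when $a<\alpha/(\alpha+1)$, and impossible when $a>\alpha/(\alpha+1)$. With two derivatives, as in [18], the critical dimension is $n^{2/3}$. With infinitely many, every $a<1$ is allowed.

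General results on debiasing do not give this range. Recent bounds that tolerate one poorly estimated nuisance function [3, 25, 8, 7] contain the squared estimation error of the other. Here that term is $p/n$, which limits the dimension to $o(\sqrt n)$. The jackknife reaches about $n^{2/3}$ for smooth parametric estimating equations [14]. For a known functional of smoothness $\alpha$ of a $p$-dimensional parameter, the optimal remainder is $(p/n)^{\alpha/2}$ [13, 12]. We gain a further factor $(p/n)^{1/2}$, although the censoring link is unknown.

The construction combines several existing ideas. We use augmented inverse probability weighting [21] and Taylor polynomials evaluated at independent estimators [12]. The augmentation is chosen to balance a class of functions, as in [10, 11, 8, 7], by an online scheme of the type in [27, 9]. The resulting estimator uses exponentially large nets and many sample splits. It establishes what is statistically possible, and we report no numerical study.

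Section 2 gives the model and Section 3 the estimator. Section 4 states consistency and asymptotic normality, and Section 5 gives the lower bounds. All proofs are in the Appendix.

## 2. The mixture cure model

Let $T\in[0,\infty]$ be the event time, with $T=\infty$ for a cured subject, and let $C\ge0$ be a finite censoring time. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$, $\Delta=1\{T\le C\}$, and $X\in\mathbb R^p$ has first component one. For a known link $\phi$ and an unknown $\tau_0<\infty$, we assume
$$
\mathbb P(T<\infty\mid X)=\phi(V),\qquad V=\gamma_0^TX,\qquad \mathbb P(\tau_0<T<\infty)=0. \tag{1}
$$
The latency may depend on $X$, and on further covariates $Z$, in any measurable way. For censoring, we assume
$$
C\perp (T,X)\mid V. \tag{2}
$$
This follows from $T\perp C\mid(X,Z)$ and $C\perp(X,Z)\mid V$, which is the sufficient condition given in [18, Section 3.1]. Their theorem is stated under its consequence $T\perp C\mid V$. Proposition 4 shows that this weaker condition does not suffice once no preliminary estimator is supplied.

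Write $K(t,V)=1/\mathbb P(C\ge t\mid V)$. For $t\le\tau_0$, condition (2) gives
$$
\begin{aligned}
\mathbb E[\Delta1\{Y\le t\}K(Y,V)\mid X]&=\mathbb P(T\le t\mid X),\\
\mathbb E[1\{T>t,C\ge t\}K(t,V)\mid X]&=\mathbb P(T>t\mid X).
\end{aligned}\tag{3}
$$

## 3. The iterated 2-step procedure

Fix $\alpha\ge1$, $M\ge1$, $a\in(1/2,1)$ and $0<\kappa<\min\{a-1/2,(1-a)/2\}$. Suppose $p\le n^a$, and put
$$
\sigma=n^{-(1-a)/2},\qquad b=n^\kappa\sigma,\qquad d=\lceil\alpha\rceil-1,\qquad J=\lceil2/\kappa\rceil .
$$
Here $b$ is the bandwidth. The kernel $k$ is an infinitely differentiable probability density supported on $[-1,1]$. The trimming function $\tau:\mathbb R\to[0,1]$ is Lipschitz, not identically zero, and compactly supported in a bounded open interval $\mathcal J$.

We use a bounded number of disjoint blocks of $N=\lfloor n/\log n\rfloor$ observations, and write $\mathbb P_N$ for the average over the block in use. Ties are broken in a fixed order, and the inverse of a singular matrix is set to zero.

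### 3.1. Surrogates for the cure status

One block supplies a grid $t_1<\dots<t_m$, consisting of its distinct event times. If it has none, take $m=1$ and $t_1=0$. With $t_0=-\infty$, define for any other subject
$$
D_j=\Delta1\{t_{j-1}<Y\le t_j\},\qquad R_j=\max(D_j,1\{Y\ge t_j\}).
$$
For $f\in\mathbb R^m$, and $\mu\in[0,1]^m$ with $\sum_j\mu_j\le1$, let
$$
S_j(f)=\sum_{l<j}D_lf_l+R_jf_j,\qquad L(f,\mu)=\sum_jD_jf_j-\sum_j\mu_jS_j(f),
$$
and $U(f,\mu)=L(f,\mu)+\sum_j\mu_j$. When $f$ and $\mu$ are functions of $x$, they are evaluated at the subject's covariate. At most one of $D_1,\dots,D_{j-1},R_j$ is nonzero, so
$$
|S_j(f)|\le\max_l|f_l|,\qquad |L(f,\mu)|\le2\max_l|f_l|. \tag{4}
$$

Let $\mathcal F$ be a finite family of functions $\mathbb R^p\to\mathbb R^m$. We *balance* $\mathcal F$ on a new block as follows. Let $\mathcal G$ consist of the functions $\pm2^rf$, for $f\in\mathcal F$ and integers $|r|\le n$, with every coordinate clipped to $[-1,1]$. Put $\lambda=(\log|\mathcal G|/N)^{1/2}$, and write $L_i$ for $L$ evaluated at subject $i$. For $i=1,\dots,N$:

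1. Let $\bar g_i$ be the average of the $g\in\mathcal G$ with weights proportional to $\exp\{\lambda\sum_{l<i}L_l(g,\mu^{(l)})\}$.
2. If $\bar g_i(x)$ has a positive coordinate, let $\mu^{(i)}(x)$ put mass one on its largest coordinate. Otherwise let $\mu^{(i)}(x)=0$.

The output is the function $\hat\mu=N^{-1}\sum_i\mu^{(i)}$.

We need three nets, each of minimal size and contained in the set it covers. Below, $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant.

- $\mathcal Z$ is a $(2d+4)^{-1}$-net of the unit sphere of $\mathbb R^p$.
- $\Theta$ is an $n^{-2}$-net of the ball of radius $M$ in $\mathbb R^p$.
- $\mathcal K$ is an $n^{-a}$-net, in the supremum norm on $[-\log n,\log n]$, of the functions $F:\mathbb R\to\mathbb R^m$ with $\sum_{j=1}^m\|F_j-F_{j-1}\|_{\rm Lip}\le M$, where $F_0\equiv1$.

### 3.2. The first step

Construct a grid and let $\mathbf 1=(1,\dots,1)^T$. Obtain $\hat\mu$ by balancing the functions
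$$
(z^Tx)\{F(\gamma^Tx)-\mathbf1\},\qquad z\in\mathcal Z,\ \gamma\in\Theta,\ F\in\mathcal K .
$$
On a third block, let $\tilde\gamma_n$ minimize $\|\mathbb P_N[X\{U(\mathbf1,\hat\mu)-\phi(\gamma^TX)\}]\|$ over $\gamma\in\Theta$.

### 3.3. The second step

The inputs are estimators $\tilde\gamma,\gamma_1',\dots,\gamma_J',\gamma_1,\dots,\gamma_{d+1}$, computed from disjoint sets of observations. Write $\delta_l'=\gamma_l'-\tilde\gamma$, $\delta_l=\gamma_l-\tilde\gamma$ and $\tilde\tau(x)=\tau(\tilde\gamma^Tx)$. We use five new blocks, the first of which supplies a grid.

*Presmoothing.* For a smooth function $g$, we replace the unknown value $g(\gamma_0^Tx)$ by
$$
g^\sharp(x)=\sum_{r=0}^J\frac{g^{(r)}(\tilde\gamma^Tx)}{r!}\prod_{l=1}^r\delta_l'^Tx .
$$
Let $\omega(y)=(1,y,\dots,y^d)^T$ and $g_u(v)=b^{-1}k(y)\omega(y)\omega(y)^T$, where $y=(v-u)/b$. For each $u\in n^{-1}\mathbb Z$ within $1/n$ of the support of $\tau$, solve on the second block
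$$
\mathbb P_N\big[g_u^\sharp(X)\{S_j(\hat A(u))-\omega(0)\}\big]=0,\qquad j=1,\dots,m. \tag{5}
$$
This is a triangular linear system in $\hat A_1(u),\dots,\hat A_m(u)\in\mathbb R^{d+1}$. It is a local polynomial version of the reciprocal of Beran's estimator [2] of the censoring survival function.

For $0\le r\le d$, let $\hat a_r(x)\in\mathbb R^m$ have coordinates $b^{-r}\hat A_{j,r}(\lfloor n\tilde\gamma^Tx\rfloor/n)$ if $\tilde\tau(x)>0$, and be zero otherwise. Define
$$
f_\gamma(x)=\sum_{r=0}^d\hat a_r(x)\{(\gamma-\tilde\gamma)^Tx\}^r .
$$

*Balancing.* On the third block, obtain $\hat\mu$ by balancing all the functions
$$
\tilde\tau(x)(z^Tx)\{f_\gamma(x)-F(\gamma^Tx)\}\qquad\text{and}\qquad \tilde\tau(x)\,b^r\hat a_r(x)\prod_{l=0}^r z_l^Tx, \tag{6}
$$
where $z,z_l\in\mathcal Z$, $\gamma\in\Theta$, $F\in\mathcal K$ and $1\le r\le d$.

*Projection.* The inputs $\gamma_1,\dots,\gamma_{d+1}$ enter only now. Put
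$$
\hat f(x)=\sum_{r=0}^d\hat a_r(x)\prod_{l=1}^r\delta_l^Tx,\qquad
\hat\phi(x)=\sum_{r=0}^{d+1}\frac{\phi^{(r)}(\tilde\gamma^Tx)}{r!}\prod_{l=1}^r\delta_l^Tx,
$$
and $\psi=\tilde\tau(X)X\{U(\hat f,\hat\mu)-\hat\phi(X)\}$. On the fourth block compute $\hat\Gamma=\mathbb P_N[\tilde\tau(X)\phi'(\tilde\gamma^TX)XX^T]$. On the fifth compute
$$
\hat\gamma=\gamma_1+\hat\Gamma^{-1}\mathbb P_N\psi,\qquad \hat\Sigma=\hat\Gamma^{-1}\mathbb P_N[\psi\psi^T]\hat\Gamma^{-1}. \tag{7}
$$

*Iteration.* Estimators of generation $0$ come from the first step. An estimator of generation $i+1$ comes from the second step, applied to estimators of generation $i$ built on disjoint blocks. Our final pair $(\hat\gamma_n,\hat\Sigma_n)$ has generation $J$. In its last application of (7), the fifth block is enlarged to contain all unused observations, of which there are $n\{1-o(1)\}$.

### 3.4. Rationale for the construction

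Let $f_0(x)=(K(t_j,\gamma_0^Tx))_{j\le m}$. By (3), $U(f_0,\mu)$ is almost unbiased for $\phi(V)$, whatever $\mu$ is. Replacing $f_0$ by $f$ creates a bias that is linear in $f-f_0$. Balancing reduces this bias to about $\sigma$ times the size of $f-f_0$.

Plugging in an estimated index makes $f-f_0$ of size $\sigma$, and leaves a bias $\sigma^2$. A Taylor polynomial reduces the size to $b^\alpha$, but involves powers of the unknown $\delta_0=\gamma_0-\tilde\gamma$. We replace these powers by products, and use the identity
$$
\prod_{l=1}^r\delta_l^Tx-(\delta_0^Tx)^r=\sum_{l=1}^r(\delta_0^Tx)^{r-l}\Big(\prod_{i=1}^{l-1}\delta_i^Tx\Big)\,x^T(\gamma_l-\gamma_0). \tag{8}
$$
Each term is linear in $\gamma_l-\gamma_0$, with a coefficient independent of $\gamma_l$. After averaging over $x$, only the error of $\gamma_l$ in one independent direction matters. That error can be much smaller than $\|\gamma_l-\gamma_0\|$, and each generation reduces it by a factor $\sigma/b=n^{-\kappa}$.

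## 4. Asymptotic results

Let $\|g\|_{C^\alpha}$ be $\max_{r\le d}\|g^{(r)}\|_\infty$ plus the Hölder constant of order $\alpha-d$ of $g^{(d)}$. We use the following conditions.

- **(A1)** The link $\phi:\mathbb R\to(0,1)$ satisfies $\phi'>0$ and has bounded derivatives up to order $d+2$.
- **(A2)** $\|\gamma_0\|\le M$, and $\mathbb E\exp\{(z^TX)^2/M^2\}\le2$ for every unit vector $z$.
- **(A3)** On $\mathcal J$, the index $V$ has a density with values in $[1/M,M]$. The eigenvalues of $\mathbb E[\tau(V)XX^T]$ are at least $1/M$.
- **(A4)** $K$ extends to $[0,\tau_0]\times\mathbb R$, with $K(0,\cdot)=1$, so that for some probability measure $\nu$ and all $0\le s\le t\le\tau_0$,
$$
\|K(t,\cdot)\|_{C^\alpha}\le M,\qquad \|K(t,\cdot)-K(s,\cdot)\|_{\rm Lip}\le M\nu([s,t)).
$$

Let $\mathcal P_n$ be the set of distributions with $p\le n^a$ that satisfy (1), (2) and (A2)–(A4).

Condition (A1) asks more of the link than [18] does, but holds for the logistic, probit and complementary log-log links. Condition (A2) allows unbounded covariates. Condition (A3) plays the role of the trimming condition of [18] and requires no derivatives of the density. Condition (A4) includes sufficient follow-up, in the form $\mathbb P(C\ge\tau_0\mid V)\ge1/M$. For $\alpha=2$ it is the counterpart of their (C8), imposed on the censoring alone. The measure $\nu$ is unknown and may have atoms.

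**Theorem 1.** *Assume (A1). For all $\epsilon,D>0$, the first-step estimator satisfies*
$$
\sup_{\mathcal P_n}\mathbb P\big(\|\tilde\gamma_n-\gamma_0\|>n^\epsilon\sigma\big)=O(n^{-D}).
$$

The second step turns this slow rate into the following one.

**Theorem 2.** *Assume (A1), and take any sequence of distributions in $\mathcal P_n$. Let $H_n$ be deterministic matrices with $p$ columns and a fixed number of orthonormal rows.*

*(i) $H_n(\hat\gamma_n-\gamma_0)=O_P(n^{-1/2}+b^{\alpha+1})$.*

*(ii) If $nb^{2\alpha+2}=O(1)$, then*
$$
\sqrt n\,(H_n\hat\Sigma_nH_n^T)^{-1/2}H_n(\hat\gamma_n-\gamma_0)\xrightarrow{d}N(0,I).
$$
*With probability tending to one, the eigenvalues of $H_n\hat\Sigma_nH_n^T$ lie in a fixed compact subset of $(0,\infty)$.*

*If $a<\alpha/(\alpha+1)$, the condition in (ii) holds for all sufficiently small $\kappa$.*

The sequence of distributions is arbitrary, so Wald intervals have asymptotically exact coverage uniformly over $\mathcal P_n$. No bootstrap is needed.

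For fixed $p$, any $\alpha>1$ is enough: take $1/2<a<\alpha/(\alpha+1)$ and $H_n=I$. This gives root-n normality of the whole vector, in studentized form, without conditions (C1) and (N3) of [18] on a preliminary estimator. If censoring is independent of $(T,X)$ and follow-up is sufficient, (A4) holds for every $\alpha$, and any $a<1$ is allowed. We do not claim that $\hat\Sigma_n$ converges or that the variance is the smallest possible.

## 5. Lower bounds

The dependence on the dimension in Theorem 2 is optimal.

**Theorem 3.** *Let $\phi$ be logistic, $\alpha\ge1$ and $a\in(1/2,1)$. Let $M$ be large enough, depending only on $\alpha$, $\tau$ and $\mathcal J$. Write $\gamma_{0,1}$ for the intercept. For every $\epsilon>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\bar\gamma}\ \sup_{\mathcal P_n}\ \mathbb P\big(|\bar\gamma-\gamma_{0,1}|\ge n^{-\epsilon}\sigma^{\alpha+1}\big)\ge\frac12,
$$
*where the infimum is over all estimators. This remains true if the distribution of $X$ is known.*

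Recall that $b=n^\kappa\sigma$ with $\kappa$ arbitrarily small, and that $n^{-1/2}$ is a lower bound already in a parametric submodel. Theorems 2 and 3 therefore identify the minimax exponent as
$$
\min\Big\{\frac12,\ \frac{(1-a)(\alpha+1)}2\Big\}.
$$
In particular, no estimator of the intercept is uniformly root-n consistent when $a>\alpha/(\alpha+1)$. We leave open whether the exact rate $n^{-1/2}$ is attainable at equality.

The last result explains why we assume (2).

**Proposition 4.** *Let $\phi$ be logistic and $X=(1,X_1,X_2)^T$, with $X_1,X_2$ independent and uniform on $[-0.01,0.01]$. Let a further covariate $Z$ be observed. Consider all distributions such that:*

- *$\mathbb P(T<\infty\mid X,Z)=\phi(V)$, $\tau_0=3$ and $\gamma_0\in\{(0,1,0)^T,(0,0,1)^T\}$;*
- *$T\perp C\mid(X,Z)$ and $T\perp C\mid V$;*
- *$C$ is uniform on $\{2,4\}$ and independent of $V$.*

*For every $n$ and every estimator $\bar\gamma$, the supremum of $\mathbb P(\|\bar\gamma-\gamma_0\|\ge1/2)$ over this class is at least $1/2$.*

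## Appendix A: Proofs

Constants $c,C$ do not depend on $n$, $p$ or the distribution in $\mathcal P_n$, and $n$ is taken large. The symbols $\mathbb E^*$ and $\mathbb P^*$ refer to a new observation, with the sample held fixed. Put $\|f\|_q=(\mathbb E^*\max_j|f_j|^q)^{1/q}$. Bounds on $\|\cdot\|_q$ are asserted for every fixed $q\ge2$.

An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. Following [6], we write $\xi\prec\zeta$ if $\{|\xi|\le n^\epsilon\zeta\}$ is overwhelming for every $\epsilon>0$. Both notions are uniform over $\mathcal P_n$ and over deterministic indices. The relation $\prec$ absorbs logarithms and is preserved by products and by maxima of polynomially many terms.

By (A2), $\|z^TX\|_q\le C_q\|z\|$. Volume bounds give $\log|\mathcal Z|+\log|\Theta|\le Cp\log n$. A multilinear form with at most $d+2$ arguments has norm at most twice its largest absolute value on $\mathcal Z$, as is seen by replacing the arguments by net points one at a time. The standard concentration inequalities for independent variables used below can be found in [26].

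**Lemma 5.** *There is a function $0\le\eta\le C$, determined by the grid, with $\mathbb E^*\eta(X)\prec n^{-1}$ and such that, for all $j$ and $\mu$,*
$$
|\mathbb E^*[S_j(f_0)\mid X]-1|\le\eta(X),\qquad |\mathbb E^*[U(f_0,\mu)\mid X]-\phi(V)|\le2\eta(X).
$$
*Consequently, simultaneously for all functions $\mu$ and $|w|\le1$,*
$$
\|\mathbb E^*[w(X)X\{U(f_0,\mu)-\phi(V)\}]\|\prec n^{-1}. \tag{9}
$$

*Proof.* We have $S_j(f)=\sum_{l\le j}D_lf_l+1\{T>t_j,C\ge t_j\}f_j$. Let $I_l=(t_{l-1},t_l)$. If $Y\in I_l$, then $|K(t_l,V)-K(Y,V)|\le M\nu(I_l)$. By (3), both inequalities hold with
$$
\eta(X)=M\sum_l\nu(I_l)\,\mathbb P^*(\Delta=1,Y\in I_l\mid X)+M\,\mathbb P^*(\Delta=1,Y>t_m\mid X).
$$
The intervals in this expression contain no event time of the grid block. By the quantile transformation, each has $\mathbb P^*(\Delta=1,Y\in\cdot)$ at most the largest spacing of $N$ uniform variables. That spacing exceeds $t$ with probability at most $(N+1)(1-t)^N$. Hence $\mathbb E^*\eta\prec n^{-1}$. Finally, $\mathbb E^*[|z^TX|\eta]\le C_q(\mathbb E^*\eta)^{1-1/q}$ for unit $z$ and every $q$, which gives (9). ∎

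**Lemma 6.** *We have $\log|\mathcal K|\le Cn^a\log^3n$. There are $\gamma_*\in\Theta$ and $F_*\in\mathcal K$ with*
$$
\|\gamma_*-\gamma_0\|\le n^{-2},\qquad \|F_*(\gamma_*^T\cdot)-f_0\|_q\le C_qn^{-a}. \tag{10}
$$

*Proof.* Take $F$ in the class covered by $\mathcal K$. Linear interpolation gives $F_j=\Phi(y_j)$, where $0\le y_1\le\dots\le y_m\le1$ and $\Phi$ is an $M$-Lipschitz curve for the norm $\|\cdot\|_{\rm Lip}$, with $\Phi(0)=1$.

Let $\epsilon=2^{-r}$. Rounding the $y_j$ down to multiples of $\epsilon$ costs $M\epsilon$ and leaves at most $(m+1)^{1/\epsilon}$ sequences. At a rounded point, $\Phi-1$ is a sum of at most $r+1$ increments over dyadic intervals. There are $2^l$ increments at level $l\le r$, each of norm at most $M2^{-l}$.

On $[-\log n,\log n]$, a Lipschitz ball of radius $s$ has uniform $\epsilon'$-entropy at most $C(1+s\log n/\epsilon')$. Approximate each increment within $\epsilon'=\epsilon/(r+1)$. This covers the class within $(M+1)\epsilon$, with log-cardinality at most
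$$
\epsilon^{-1}\log(m+1)+C\sum_{l=0}^r\{2^l+M(r+1)\epsilon^{-1}\log n\}.
$$
Moving the centres into the class at most doubles the radius. Taking $\epsilon$ of order $n^{-a}$ gives the first claim.

By (A4), $(K(t_j,\cdot))_j$ belongs to the class. All members are bounded by $1+M$ and are $M$-Lipschitz. Moreover $\mathbb P(|V|>\log n)\le2e^{-c\log^2n}$. These facts give (10). ∎

**Lemma 7.** *Suppose that $\mathcal F$ is independent of the block on which it is balanced, and that $\log|\mathcal F|\prec n^a$. Let $\mathcal F'\subset\mathcal F$ be a possibly random subfamily with $\max_{\mathcal F'}\|f\|_q\prec\zeta$, where $n^{-1}\le\zeta\le C$. Then*
$$
\max_{f\in\mathcal F'}|\mathbb E^*L(f,\hat\mu)|\prec\sigma\zeta .
$$

*Proof.* We first show that $L_i(\bar g_i,\mu^{(i)})\le0$ for every outcome. Put $g=\bar g_i(X_i)$. If $\mu^{(i)}(X_i)=0$, the quantity equals $\sum_jD_jg_j\le0$. Otherwise let $g_j>0$ be the largest coordinate. Since $\sum_{l\ge j}D_l\le R_j$, the quantity equals
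$$
\sum_{l\ge j}D_lg_l-R_jg_j\le0 .
$$

Now $L_i$ is linear in its first argument and bounded by $2$ on $\mathcal G$. By Hoeffding's lemma, the sum of the unnormalized weights grows by a factor of at most $e^{2\lambda^2}$ at each step. Therefore
$$
\max_{g\in\mathcal G}\sum_iL_i(g,\mu^{(i)})\le\lambda^{-1}\log|\mathcal G|+2\lambda N=3(N\log|\mathcal G|)^{1/2}.
$$
The function $\mu^{(i)}$ is determined before subject $i$ is seen. Thus $\mathbb E^*L(g,\mu^{(i)})-L_i(g,\mu^{(i)})$ are bounded martingale differences. Apply Azuma's inequality and a union bound. As $L$ is affine in $\mu$ and $\mathcal G=-\mathcal G$, we obtain on an overwhelming event
$$
\epsilon_N:=\max_{g\in\mathcal G}|\mathbb E^*L(g,\hat\mu)|\le C\{(\log|\mathcal G|+\log^2n)/N\}^{1/2}.
$$
Hence $\epsilon_N\prec\sigma$.

Fix $\epsilon\in(0,1)$ and a power of two $w\in[n^{2\epsilon}\zeta,2n^{2\epsilon}\zeta]$. The clipped version of $f/w$ lies in $\mathcal G$. By (4) and Markov's inequality,
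$$
|\mathbb E^*L(f,\hat\mu)|\le w\epsilon_N+2w(\|f\|_q/w)^q .
$$
Take $q\ge1/\epsilon$. On an overwhelming event, the last term is at most $2w/n$ for all $f\in\mathcal F'$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** Apply Lemma 7 with $\zeta=1$ to the functions $(z^Tx)\{F_*(\gamma_*^Tx)-\mathbf1\}$, $z\in\mathcal Z$. Together with (4), (9) and (10), it gives
$$
\|\mathbb E^*[X\{U(\mathbf1,\hat\mu)-\phi(V)\}]\|\prec\sigma+n^{-a}\le2\sigma .
$$
The variables $z^TX\{U(\mathbf1,\hat\mu)-\phi(\gamma^TX)\}$ are uniformly sub-Gaussian. A union bound over $\mathcal Z\times\Theta$ shows that
$$
\max_{\gamma\in\Theta}\|(\mathbb P_N-\mathbb E^*)[X\{U(\mathbf1,\hat\mu)-\phi(\gamma^TX)\}]\|\prec\sigma .
$$
Comparing the criterion at $\tilde\gamma_n$ and at $\gamma_*$, we obtain $\|\mathbb E^*[X\{\phi(\tilde\gamma_n^TX)-\phi(V)\}]\|\prec\sigma$.

For $\|\gamma\|\le M$, $z=\gamma-\gamma_0$ and $R>0$,
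$$
z^T\mathbb E[X\{\phi(\gamma^TX)-\phi(V)\}]\ge\Big(\min_{[-R,R]}\phi'\Big)\,\mathbb E\big[(z^TX)^21\{|\gamma^TX|\le R,\ |V|\le R\}\big].
$$
By (A3), $\mathbb E(z^TX)^2\ge\|z\|^2/M$. By (A2) and the Cauchy–Schwarz inequality, the indicator removes at most $\|z\|^2/(2M)$ when $R$ is a large constant. The right side is then at least $c\|z\|^2$, so $\|\tilde\gamma_n-\gamma_0\|\prec\sigma$. ∎

We say that an estimator $\bar\gamma$ has *accuracy* $\rho$ if $\|\bar\gamma-\gamma_0\|\prec\sigma$, and $z^T(\bar\gamma-\gamma_0)\prec\rho$ uniformly over deterministic unit vectors $z$. By conditioning, it follows that
$$
z^T(\bar\gamma-\gamma_0)\prec\zeta\rho\quad\text{whenever $z$ is independent of $\bar\gamma$ and }\|z\|\prec\zeta. \tag{11}
$$
By Theorem 1, generation $0$ has accuracy $\sigma$.

In the next two results, the inputs of the second step have accuracy $\rho\in[n^{-1/2},\sigma]$. All the vectors $\delta_0,\delta_l,\delta_l'$ then have norm $\prec\sigma$. We write
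$$
\tilde V=\tilde\gamma^TX,\qquad \zeta=b^\alpha+\rho/b+(nb)^{-1/2},
$$
and note that $\zeta\le n^{-c}$.

**Lemma 8.** *Let $A_j(u)=(b^r\partial_v^rK(t_j,u)/r!)_{r=0}^d$. Then $\max_{j,u}\|\hat A_j(u)-A_j(u)\|\prec\zeta$.*

*Proof. Step 1.* Let $g$ be an entry of $g_u$. Let $\xi$ be a function of an observation, determined by the grid, with $|\xi|\le C$. We claim that
$$
\mathbb P_N[\xi g^\sharp(X)]-\mathbb E^*[\xi g(V)]\prec\rho/b+(nb)^{-1/2}, \tag{12}
$$
and that $\{\mathbb P_N|g^\sharp(X)|\le C\}$ is overwhelming.

We have $|g^{(r)}(v)|\le Cb^{-1-r}1\{|v-u|\le b\}$ for $r\le J+1$. Let $\mathcal E$ be the set of $x$ at which $|\delta_0^Tx|$ and all $|\delta_l'^Tx|$ are at most $b$. Since $b=n^\kappa\sigma$, (A2) gives $\mathbb P^*(X\notin\mathcal E)\le C\exp(-cn^\kappa)$ on an overwhelming event. On $\mathcal E$,
$$
|g^\sharp(X)|\le Cb^{-1}1\{|V-u|\le2b\},
$$
and $\mathbb P(|V-u|\le2b)\le Cb$ by (A3).

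On an overwhelming event, every covariate in the presmoothing block lies in $\mathcal E$. By the Cauchy–Schwarz inequality, $\mathbb E^*[|g^\sharp|1\{X\notin\mathcal E\}]\prec n^{-1}$. Bernstein's inequality now gives the bound on $\mathbb P_N|g^\sharp|$, and also $(\mathbb P_N-\mathbb E^*)[\xi g^\sharp]\prec(nb)^{-1/2}$.

Let $g^\circ$ be $g^\sharp$ with each $\delta_l'$ replaced by $\delta_0$. Taylor's theorem and the choice of $J$ give
$$
\mathbb E^*|g^\circ(X)-g(V)|\prec b^{-1}(\sigma/b)^{J+1}\le n^{-1}.
$$
By (8), $\mathbb E^*[\xi(g^\sharp-g^\circ)]=\sum_{l=1}^Jz_l^T(\gamma_l'-\gamma_0)$, where
$$
z_l=\sum_{r=l}^J\frac1{r!}\,\mathbb E^*\Big[\xi g^{(r)}(\tilde V)(\delta_0^TX)^{r-l}\Big(\prod_{i=1}^{l-1}\delta_i'^TX\Big)X\Big].
$$
The vector $z_l$ is independent of $\gamma_l'$. The bound on $\mathbb P^*(X\notin\mathcal E)$ implies $\mathbb P^*(|\tilde V-u|\le b)\le Cb$. Hölder's inequality then gives
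$$
\|z_l\|\prec\sum_{r=l}^J b^{-1-r}\sigma^{r-1}b^{1-1/q}
$$
for every $q$, so $\|z_l\|\prec1/b$. Now (11) proves (12).

*Step 2.* For $V\in\mathcal J$ we have $\mathbb E^*[R_j\mid V]\ge\{1-\phi(V)\}/M\ge c$. By (A3), $\mathbb E^*[g_u(V)R_j]$ therefore dominates a positive multiple of the positive definite matrix $\int k\,\omega\omega^T$. By (12), the inverses of all the matrices $\mathbb P_N[g_u^\sharp R_j]$ are bounded on an overwhelming event.

Let $\varepsilon_j(u)$ be the left side of (5) with $A$ in place of $\hat A$. With $y=(V-u)/b$, its population counterpart in (12) is
$$
\mathbb E^*\big[b^{-1}k(y)\omega(y)\{S_j(\omega(y)^TA(u))-1\}\big].
$$
By (A4), for every real $y$,
$$
|\omega(y)^TA_l(u)-K(t_l,u+by)|\le M|by|^\alpha. \tag{13}
$$
By (4) and Lemma 5, the population counterpart is thus $\prec b^\alpha+(nb)^{-1}$. Hence $\max_{j,u}\|\varepsilon_j(u)\|\prec\zeta$.

Subtracting $\varepsilon_j(u)$ from (5) gives
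$$
\|\hat A_j-A_j\|\le C\|\varepsilon_j\|+C\sum_{l<j}\|\mathbb P_N[g_u^\sharp D_l]\|\,\|\hat A_l-A_l\| .
$$
The coefficients satisfy $\sum_l\|\mathbb P_N[g_u^\sharp D_l]\|\le\mathbb P_N\|g_u^\sharp\|\le C$. The discrete Gronwall inequality completes the proof. ∎

**Proposition 9.** *Uniformly over deterministic unit vectors $z$, the output (7) satisfies*
$$
z^T\{\hat\gamma-\gamma_0-\hat\Gamma^{-1}(\mathbb P_N-\mathbb E^*)\psi\}\prec\sigma b^\alpha+n^{-\kappa}\rho. \tag{14}
$$
*It has accuracy $\max\{n^{-1/2},\sigma b^\alpha,n^{-\kappa}\rho\}$. Both statements remain true if the fifth block is enlarged.*

*Proof.* We decompose
$$
\begin{aligned}
\mathbb E^*\psi={}&\mathbb E^*[\tilde\tau X\{U(f_0,\hat\mu)-\phi(V)\}]+\mathbb E^*[\tilde\tau XL(f_{\gamma_0}-f_0,\hat\mu)]\\
&+\mathbb E^*[\tilde\tau XL(\hat f-f_{\gamma_0},\hat\mu)]-\mathbb E^*[\tilde\tau X\{\hat\phi-\phi(V)\}].
\end{aligned}\tag{15}
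$$
The first term has norm $\prec n^{-1}$ by (9). By Lemma 6, the family (6) has log-cardinality $\prec n^a$, so Lemma 7 applies to it.

*Step 1: the second term.* Use Lemma 8 and (13), with $u=\lfloor n\tilde V\rfloor/n$ and $y=\delta_0^TX/b$. Here $\|y\|_q\prec1$ and $|u+by-V|\le1/n$. It follows that
$$
\|\tilde\tau(f_{\gamma_0}-f_0)\|_q\prec\zeta. \tag{16}
$$
By Lemma 8, the functions $b^r\hat a_r$ are bounded on an overwhelming event. Hence $\|\tilde\tau(f_{\gamma_*}-f_{\gamma_0})\|_q\prec n^{-2}/b\le n^{-a}$.

By (10), the first function in (6), taken at $(\gamma_*,F_*)$, therefore differs from $\tilde\tau(z^Tx)(f_{\gamma_0}-f_0)$ by $\prec n^{-a}$ in $\|\cdot\|_q$. This holds simultaneously for all $z\in\mathcal Z$. Lemma 7 and (4) show that the second term of (15) has norm $\prec\sigma\zeta+n^{-a}$.

*Step 2: the third term.* Lemma 7, applied to the second group of functions in (6), shows that the multilinear form
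$$
(z_0,\dots,z_r)\mapsto\mathbb E^*\Big[\tilde\tau L(\hat a_r,\hat\mu)\prod_{i=0}^rz_i^TX\Big]
$$
has norm $\prec\sigma b^{-r}$. By (8), the third term of (15) equals $\sum_{l=1}^dQ_l(\gamma_l-\gamma_0)$, where
$$
Q_l=\sum_{r=l}^d\mathbb E^*\Big[\tilde\tau L(\hat a_r,\hat\mu)(\delta_0^TX)^{r-l}\Big(\prod_{i=1}^{l-1}\delta_i^TX\Big)XX^T\Big].
$$
Thus $\|Q_l\|\prec\sum_{r=1}^d(\sigma/b)^r\le Cn^{-\kappa}$. Neither $\hat a_r$ nor $\hat\mu$ uses $\gamma_l$, so $Q_l$ is independent of $\gamma_l$.

*Step 3: the fourth term.* Let $\Gamma=\mathbb E^*[\tilde\tau\phi'(\tilde V)XX^T]$. Taylor's theorem and (8) give
$$
\mathbb E^*[\tilde\tau X\{\hat\phi-\phi(V)\}]=\Gamma(\gamma_1-\gamma_0)+\sum_{l=1}^{d+1}Q_l'(\gamma_l-\gamma_0)+r' .
$$
The matrix $Q_l'$ collects the terms of (8) with $r\ge2$. It is independent of $\gamma_l$ and has norm $\prec\sigma$. The Taylor remainder satisfies $\|r'\|\prec\sigma^{d+2}\le\sigma b^\alpha$.

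The function $\tau\phi'$ is Lipschitz, so $\|\Gamma-\mathbb E[\tau(V)\phi'(V)XX^T]\|\prec\sigma$. Bernstein's inequality and a union bound over $\mathcal Z^2$ give $\|\hat\Gamma-\Gamma\|\prec\sigma$. By (A1)–(A3), the eigenvalues of $\hat\Gamma$ lie in $[c,C]$ on an overwhelming event.

*Step 4: collecting terms.* Substituting in (7), we find
$$
\hat\gamma-\gamma_0=\hat\Gamma^{-1}(\mathbb P_N-\mathbb E^*)\psi+\bar r+\sum_{l=1}^{d+1}\bar Q_l(\gamma_l-\gamma_0), \tag{17}
$$
where $\bar Q_l=\hat\Gamma^{-1}(Q_l-Q_l')+1\{l=1\}(I-\hat\Gamma^{-1}\Gamma)$ and $Q_{d+1}=0$. Each $\bar Q_l$ is independent of $\gamma_l$ and has norm $\prec n^{-\kappa}$. Both $\sigma(nb)^{-1/2}$ and $n^{-a}$ are at most $n^{-1/2-\kappa}$, so
$$
\|\bar r\|\prec\sigma\zeta+n^{-a}\le\sigma b^\alpha+3n^{-\kappa}\rho .
$$
Now (11) proves (14).

Finally, let $\psi_0=\tau(V)X\{U(f_0,\hat\mu)-\phi(V)\}$. We have $\|\tilde\tau(\hat f-f_{\gamma_0})\|_q\prec n^{-\kappa}$ and $\|\hat\phi-\phi(V)\|_q+\|\tilde\tau-\tau(V)\|_q\prec\sigma$. Together with (4) and (16), this gives
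$$
\sup_{\|z\|=1}\|z^T(\psi-\psi_0)\|_q\prec n^{-c},\qquad \sup_{\|z\|=1}\|z^T\psi_0\|_q\le C_q . \tag{18}
$$
Condition on everything outside the fifth block. Rosenthal's inequality, with $q$ arbitrarily large, yields $z^T\hat\Gamma^{-1}(\mathbb P_N-\mathbb E^*)\psi\prec n^{-1/2}$. Applying this to the $p$ coordinates bounds the norm of that vector by $\prec(p/n)^{1/2}\le\sigma$. The other terms of (17) also have norm $\prec\sigma$. With (14), this proves the stated accuracy. ∎

**Proof of Theorem 2.** By Theorem 1, Proposition 9 and induction, generation $i$ has accuracy $\max\{n^{-1/2},\sigma b^\alpha,n^{-i\kappa}\sigma\}$. Since $(J-1)\kappa\ge1/2$, generation $J-1$ has accuracy $\max\{n^{-1/2},\sigma b^\alpha\}$. Let $n'$ be the size of the final block. As $\sigma b^\alpha=n^{-\kappa}b^{\alpha+1}$, (14) gives
$$
H_n(\hat\gamma_n-\gamma_0)=H_n\hat\Gamma^{-1}(\mathbb P_{n'}-\mathbb E^*)\psi+o_P(n^{-1/2}+b^{\alpha+1}). \tag{19}
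$$
By (18) and Chebyshev's inequality, the leading term is $O_P(n^{-1/2})$. This proves (i).

For (ii) we bound the variance from below. A cured subject has $D_j=0$ and $R_j=1\{C\ge t_j\}$. By (2), $\mathbb E^*[U(f_0,\hat\mu)\mid X,T=\infty]=0$. Jensen's inequality then gives, for unit $z$,
$$
\mathbb E^*(z^T\psi_0)^2\ge\mathbb E[\tau(V)^2(z^TX)^2\{1-\phi(V)\}\phi(V)^2]\ge c .
$$
The last inequality follows from (A2), (A3) and the Cauchy–Schwarz inequality. By (9) and (18), $\|\mathbb E^*\psi\|=o_P(1)$. Hence, with probability tending to one, the eigenvalues of $\Sigma_n=\hat\Gamma^{-1}\mathrm{Var}^*(\psi)\hat\Gamma^{-1}$ lie in $[c,C]$.

Given the other blocks, the summands in (19) are i.i.d., and by (18) they have bounded fourth moments on an overwhelming event. Lyapunov's theorem gives the normal limit with $\Sigma_n$ in place of $\hat\Sigma_n$, because $n'/n\to1$. Chebyshev's inequality gives $H_n(\hat\Sigma_n-\Sigma_n)H_n^T=o_P(1)$, which completes the proof of (ii).

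The condition $nb^{2\alpha+2}=O(1)$ reads $(1-a-2\kappa)(\alpha+1)\ge1$. It holds for small $\kappa$ when $a<\alpha/(\alpha+1)$. ∎

Both lower bounds use $T\in\{1,3,\infty\}$ and $C\in\{2,4\}$, independent given the covariates. Let $s$, $\pi$ and $g$ be the conditional probabilities of $\{T>1\}$, $\{T=\infty\}$ and $\{C=4\}$. The values $(1,1),(2,0),(3,1),(4,0)$ of $O=(Y,\Delta)$ then have probabilities
$$
1-s,\qquad s-sg,\qquad sg-\pi g,\qquad \pi g. \tag{20}
$$

**Proof of Theorem 3.** As in [22], we perturb two nuisance functions so that their product shifts the parameter. The perturbation oscillates along a hidden direction, a device reminiscent of [4].

*Step 1: two families.* Let $\mathcal J\subset[-R,R]$, and put
$$
p=\lfloor n^a\rfloor,\qquad \varsigma=n^{-\epsilon/(4\alpha+4)},\qquad h=\varsigma^2\sigma,\qquad \beta=-\log(1-h^{\alpha+1}).
$$
Then $\beta\ge n^{-\epsilon/2}\sigma^{\alpha+1}$. Let $X=(1,X_0,W^T)^T$, with $X_0$ uniform on $[-R-1,R+1]$ and, independently, $W\sim N(0,I_{p-2})$. For $\|\theta\|\le2\sigma$, write $v=X_0+\theta^TW$. Under hypothesis $j\in\{0,1\}$ take $\gamma_0=(-j\beta,1,\theta^T)^T$, so that the cure probability is $\pi_j=1-\phi(v-j\beta)$.

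Fix $s_0$ with $1-\phi(-R-3)<s_0<1$. Under hypothesis $0$, take $s=s_0$ and $g=1/2$. Under hypothesis $1$, take
$$
s=s_0\{1+h\cos(v/h)\},\qquad g=\tfrac12\{1-h^{\alpha+1}\phi(v)\}+h^\alpha\phi(v)\cos(v/h).
$$
Where $|v|>R+2$, replace $s$ by $\pi_j$. Then $\pi_j\le s\le1$ everywhere for large $n$.

These distributions belong to $\mathcal P_n$ for large $M$. Conditions (1), (2) and (A2) are immediate. The density of $V$ on $\mathcal J$ tends uniformly to $1/(2R+2)$. The matrix $\mathbb E[\tau(V)XX^T]$ is within $o(1)$ of the block diagonal matrix $\mathbb E[\tau(X_0)XX^T]$, whose eigenvalues are bounded below. This gives (A3). Finally, $g\to1/2$ uniformly and $\|h^\alpha\cos(\cdot/h)\|_{C^\alpha}\le C$. So (A4) holds with $\tau_0=3$ and $\nu$ the point mass at $2$.

For the logistic link, $\pi_1\{1-h^{\alpha+1}\phi(v)\}=\pi_0$. Under hypothesis $1$ we therefore have, for $|v|\le R+2$,
$$
\begin{aligned}
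sg&=\tfrac{s_0}2\big[1+\{h+(2h^\alpha-h^{\alpha+2})\phi(v)\}\cos(v/h)+h^{\alpha+1}\phi(v)\cos(2v/h)\big],\\
\pi_1g&=\tfrac12\pi_0+h^\alpha\pi_1\phi(v)\cos(v/h).
\end{aligned}
$$
By (20), the conditional law of $O$ under hypothesis $j$ has the form
$$
q(o,v)+j\sum_{r=1}^2c_r(o,v)\cos(rv/h),\qquad |v|\le R+2. \tag{21}
$$
Here $q\ge c$ on that interval, $\sum_oq=1$ and $\sum_oc_r=0$. As functions on $\mathbb R$, $q$ and $c_r/h$ have derivatives of each order bounded uniformly in $n$.

Give $\theta$ the prior $N(0,I/n)$, conditioned on $\|\theta\|\le2\sigma$. This event has probability tending to one. By Le Cam's testing argument, it suffices to show that the total variation distance between the two mixture laws of the sample tends to zero.

*Step 2: an experiment with a Gaussian posterior.* For a function $F$ with bounded derivatives, define the truncated deconvolution (see [23])
$$
F^\flat=\sum_{i=0}^{i_0}\frac{(-\varsigma^2/2)^i}{i!}F^{(2i)},
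$$
where $i_0$ is fixed and $\varsigma^{2i_0+2}\le n^{-2}$. For standard normal $\xi$, Taylor expansion gives
$$
\mathbb EF^{(2i)}(v+\varsigma\xi)=\sum_{l=0}^{i_0-i}\frac{(\varsigma^2/2)^l}{l!}F^{(2i+2l)}(v)+O(\varsigma^{2(i_0-i)+2}).
$$
By the binomial theorem, $\mathbb EF^\flat(v+\varsigma\xi)=F(v)+O(n^{-2})$. Also $F^\flat=F+O(\varsigma^2)$.

Consider the following auxiliary experiment. Draw $\theta\sim N(0,I/n)$, the covariates, and $\tilde v_i=v_i+\varsigma\xi_i$ with independent standard normal $\xi_i$. If $|\tilde v_i|\le R+2$, draw $O_i$ from
$$
q^\flat(o,\tilde v_i)+j\sum_{r=1}^2c_r^\flat(o,\tilde v_i)\cos(rv_i/h),
$$
which is a probability vector for large $n$. Otherwise draw $O_i$ uniformly.

The probability that some $|v_i|$ or $|\tilde v_i|$ exceeds $R+2$ tends to zero faster than any power of $n$. Integrating out $\xi_i$ and comparing with (21), we see that the law of $(X_i,O_i)_{i\le n}$ is within $o(1)$ of mixture $j$ in total variation. It therefore suffices to compare the two auxiliary experiments, and we may reveal $\mathcal D=(X_i,\tilde v_i)_{i\le n}$.

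The law of $(\theta,\mathcal D)$ does not depend on $j$. Given $\mathcal D$, the vector $\theta$ is Gaussian with covariance
$$
\Omega=\Big(nI+\varsigma^{-2}\sum_iW_iW_i^T\Big)^{-1}.
$$
Since $p/n\to0$, with probability tending to one $\|\sum_iW_iW_i^T\|\le2n$. The eigenvalues of $\Omega$ are then at least $\varsigma^2/(3n)$.

Let $k_0=\lfloor p/\log^2n\rfloor$. There are at most $(4n+1)^{k_0}=e^{o(p)}$ nonzero vectors $y\in\{0,\pm1,\pm2\}^n$ with at most $k_0$ nonzero entries. For each of them, $\|\sum_iy_iW_i\|^2/\|y\|^2$ is $\chi^2_{p-2}$ distributed, and is below $(p-2)/2$ with probability at most $e^{-(p-2)/16}$. With probability tending to one, all these vectors therefore satisfy
$$
\Big|\mathbb E\Big[\exp\Big(\frac{\mathrm i}{h}\sum_iy_iv_i\Big)\Bigm|\mathcal D\Big]\Big|\le\exp\Big(-\frac{c\,\varsigma^2p\,\|y\|^2}{nh^2}\Big)\le\exp(-c\|y\|^2/\varsigma^2). \tag{22}
$$

*Step 3: the chi-square distance.* Fix such a $\mathcal D$. Put $\ell_{ir}=c_r^\flat(O_i,\tilde v_i)/q^\flat(O_i,\tilde v_i)$ if $|\tilde v_i|\le R+2$, and $\ell_{ir}=0$ otherwise. Under $j=0$, the pairs $(\ell_{i1},\ell_{i2})$ are independent, centred and bounded by $Ch$. The conditional likelihood ratio is
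$$
1+\sum_{\emptyset\ne I\subset\{1,\dots,n\}}\ \sum_{r\in\{1,2\}^I}m_{I,r}\prod_{i\in I}\ell_{ir_i},\qquad m_{I,r}=\mathbb E\Big[\prod_{i\in I}\cos(r_iv_i/h)\Bigm|\mathcal D\Big].
$$
Terms with different $I$ are orthogonal. A product of cosines is an average of exponentials of the form in (22). Hence $|m_{I,r}|\le\exp(-c|I|/\varsigma^2)$ when $|I|\le k_0$, while $|m_{I,r}|\le1$ always. The conditional chi-square distance is therefore at most
$$
\sum_{l=1}^{k_0}\big(Cnh^2e^{-c/\varsigma^2}\big)^l+\sum_{l>k_0}\Big(\frac{Cnh^2}{l}\Big)^l .
$$
The first sum tends to zero because $\varsigma$ is a negative power of $n$. The second does so because $nh^2=n^a\varsigma^4=o(k_0)$. The total variation distance thus tends to zero. The two intercepts differ by $\beta>2n^{-\epsilon}\sigma^{\alpha+1}$, and the theorem follows. ∎

**Proof of Proposition 4.** Let $Z$ be uniform on $\{1,\dots,2l\}$ and independent of $X$. Let $\xi=\xi(Z)\in\{-1,1\}$ take each sign on $l$ points. Put $r=2\{1-\phi(X_2)\}$, so that $\mathbb Er=1$ and $|r-1|\le0.005$. For $\gamma_0=(0,1,0)^T$, take in (20)
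$$
\pi=1-\phi(X_1),\qquad s=\tfrac34(1+\xi/5),\qquad g=\tfrac12\{r+5(1-r)\xi\}.
$$
These satisfy $\pi<s<1$ and $0<g<1$. Given $V=X_1$, the means of $s,g,sg,\pi g$ are $3/4,\ 1/2,\ 3/8,\ \pi/2$. Hence $T\perp C\mid V$, and the distribution belongs to the class. For $\gamma_0=(0,0,1)^T$, exchange $X_1$ and $X_2$.

Now choose the sign pattern uniformly at random, and let $l\to\infty$ with $n$ fixed. In total variation, the law of $(Z_i,\xi(Z_i))_{i\le n}$ approaches the law under which the signs are i.i.d., symmetric and independent of the $Z_i$. Averaging $(s,sg,\pi g)$ over such a sign gives
$$
\big(3/4,\ 3/8,\ \{1-\phi(X_1)\}\{1-\phi(X_2)\}\big)
$$
under both values of $\gamma_0$. By (20), the distance between the two mixture laws of the sample tends to zero. The two values of $\gamma_0$ are $\sqrt2$ apart, so Le Cam's argument gives the claim. ∎
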